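\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The memory of a fractional process with a periodically or randomly time-varying order is its smallest order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $(1-B)^{d_t}X_t=\varepsilon_t$ when the order $d_t$ is periodic or random, stays in an interval of length at most one, and has essential infimum $a>0$. For every stationary ergodic sequence of orders, the impulse response is almost surely regularly varying with index $a-1$. If the orders are independent of the noise and mix at a sufficient polynomial rate, a causal stationary solution exists if and only if $a<\frac12$. The partial sums of all seasons then converge to a single fractional Brownian motion of index $a+\frac12$. The length one and the mixing exponent are both sharp.
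\end{abstract}
\noindent\textbf{MSC 2020:} 62M10, 60G22, 60F17, 60K37.\\
\textbf{Keywords:} Periodic ARFIMA, Time-varying long memory parameter, Regime switching, Causality, Renewal theorem, Fractional Brownian motion.

\section{Introduction}
The simplest time series with a varying parameter is the autoregression
\begin{equation}
X_t-\phi_tX_{t-1}=\varepsilon_t,\qquad t\in\mathbb Z,
\end{equation}
where $(\varepsilon_t)$ is a white noise. When $\phi_t$ has period $p$, it is causal if and only if $|\phi_1\cdots\phi_p|<1$ (see \cite{T}). Brandt \cite{Br} showed that, for stationary ergodic coefficients, $E\log|\phi_0|<0$ gives a stationary solution. In both cases persistence is governed by the geometric mean of the coefficients. For long memory the basic model is $(1-B)^dX_t=\varepsilon_t$, with $B$ the backward shift. Granger and Joyeux \cite{GJ} and Hosking \cite{H} showed that for $0<d<\frac12$ it has a stationary solution, whose autocovariance at lag $k$ is of order $k^{2d-1}$. This article determines what replaces $d$ in these statements for the equation
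\begin{equation}\label{model}
(1-B)^{d_t}X_t=\varepsilon_t,\qquad t\in\mathbb Z .
\end{equation}

Varying orders are common in applied work. Franses and Ooms \cite{FO} let the order depend on the quarter, Boutahar, Dufr\'enot and P\'eguin-Feissolle \cite{BDP} let it follow a smooth transition, and Bisaglia and Grigoletto \cite{BG} drove it by the score of the likelihood. For periodic $d_t$, Amimour and Belaide \cite{AB1} studied local asymptotic normality, and Amimour, Belaide and Hili \cite{ABH}, whose paper is our starting point, proposed a minimum Hellinger distance estimate of $(d_1,\dots,d_p)$. In \cite{ABH} and \cite{AB2} all orders lie in $(0,\frac12)$, and the solution of \eqref{model} is identified with the moving average $(1-B)^{-d_t}\varepsilon_t$. This leads in \cite{AB2} to autocovariances of order $k^{d_t+d_{t+k}-1}$, so that each season has its own memory. However, $(1-B)^{d_t}$ and $(1-B)^{-d_t}$ are not inverse to each other. The weight of $\varepsilon_{t-2}$ in the solution of \eqref{model} is $d_td_{t-1}+d_t(1-d_t)/2$, while in the moving average it is $d_t(1+d_t)/2$.

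Limit theorems are available for two other constructions. Philippe, Surgailis and Viano \cite{PSV} introduced time-varying fractional filters that have an explicit inverse, and Doukhan, Lang and Surgailis \cite{DLS} studied them with random orders. For rapidly changing orders, Leipus and Surgailis \cite{LS} showed that the Hurst index is given by the \emph{mean} of the orders for those filters, and by their \emph{maximum} for the moving average. Neither construction solves \eqref{model}. To our knowledge, the stationarity region and the memory of \eqref{model} have not been determined, even for periodic orders.

We prove that the answer for \eqref{model} is the \emph{minimum}. Let the orders lie in $[a,a+w]$, where $a>0$ is their essential infimum and $w\le1$. Ergodicity alone implies that the effect of a shock after $k$ steps is $k^{a-1}$ times a slowly varying factor. Suppose in addition that the orders are independent of the noise and strongly mixing at a rate $n^{-\beta}$ with $\beta>2w$. Then a causal solution exists if and only if $a<\frac12$. All seasons have the same autocovariance asymptotics, with exponent $2a-1$, and their partial sums converge jointly to the same fractional Brownian motion. For example, a monthly series with $d_t=1$ in eleven months and $d_t=0.1$ in the twelfth is periodically stationary, with memory $0.1$ in every month. The infimum need not be attained. We also show that the hypotheses are sharp: every $w>1$ allows exponential explosion, every $\beta<2w$ allows a larger memory, and feedback from the noise to the orders can create a trend.

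The proof reads the impulse response as a renewal sequence in a random environment, so that our first theorem is an almost sure analogue of the renewal theorem of Garsia and Lamperti \cite{GL}. Dominance of the smallest index has been observed for related equations. Franke \cite{F} proved it for the scaling limit of stable-like Markov processes with a periodic index, and Gade, Bhalekar and Chevala \cite{GBC} found that the lower order decides the stability of fractional maps of period two. The homogenization theorems for ergodic media in \cite{CCKW,KKM} concern a fixed index. We use none of these results. Our tools are an exact identity for the impulse response and a deterministic inequality that requires only a positive density of nearly minimal orders.

Section \ref{sec2} gives the notation, the assumptions and the preliminary propositions. Section \ref{sec3} contains the three main theorems. Section \ref{sec4} computes the normalization in two cases and proves sharpness.

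\section{Notation and basic assumptions}\label{sec2}
\subsection{Definition and notation}
For real $x$, let $\psi_j(x)=\prod_{i=1}^j\big(1+\frac{x-1}{i}\big)$ be the coefficient of $z^j$ in $(1-z)^{-x}$, with $\psi_j(x)=0$ for $j<0$. Then $\psi(x)*\psi(x')=\psi(x+x')$, where $*$ is convolution, and in particular $\sum_{i\le j}\psi_i(x)=\psi_j(x+1)$. We have $|\psi_j(x)|\le C(j+1)^{x-1}$ uniformly for bounded $x$, and $\psi_j(x)\sim j^{x-1}/\Gamma(x)$ for $x>0$. The letter $C$ denotes positive constants that may change from line to line, and $\|\cdot\|_\lambda$ is the norm of $L^\lambda(\PP)$.

Equation \eqref{model} means $\sum_{j\ge0}\psi_j(-d_t)X_{t-j}=\varepsilon_t$. Its \emph{impulse response} $G$ is defined by
\begin{equation}\label{green}
G(t,s)=0\quad(t<s),\qquad \sum_{j\ge0}\psi_j(-d_t)G(t-j,s)=\one\{t=s\}.
\end{equation}
Note that $G(t,s)$ depends only on $d_{s+1},\dots,d_t$. The solution started from rest is $X_t^+=\sum_{s=1}^tG(t,s)\varepsilon_s$, $t\ge1$.

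For $0\le x\le1$ and $j\ge1$, put
\[
q_j(x)=-\psi_j(-x),\qquad T_j(x)=\psi_{j-1}(1-x)=\prod_{1\le i<j}\Big(1-\frac xi\Big).
\]
For $x>0$ these are the probabilities and the tails of the Sibuya law \cite{S}. We shall use
\begin{equation}\label{sib}
jq_j(x)=xT_j(x),\qquad (1-x)j^{-x}\le T_j(x)\le j^{-x},\qquad \psi_{j-1}(1+x)\le\psi_j(1+x)\le 2j^{x}.
\end{equation}
These follow from the product formulas and the inequalities $(1-1/i)^x\le1-x/i\le e^{-x/i}$ and $1+x/i\le e^{x/i}$. In particular $q_j(x)$ is nonnegative and nonincreasing in $j$.

Suppose that $\delta_t=d_t-a$ lies in $[0,w]$ for all $t$, where $0<w\le1$. On sequences that vanish to the left of some point, define
\[
(Af)(t)=\sum_{j\ge0}\psi_j(-\delta_t)f(t-j)=f(t)-\sum_{j\ge1}q_j(\delta_t)f(t-j).
\]
Let $y(t,s)$ be the impulse response for the orders $\delta_t$. It is nonnegative, by induction on $t$. Since $A$ is triangular with unit diagonal,
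\begin{equation}\label{rep}
f(t)=\sum_{v\le t}y(t,v)(Af)(v).
\end{equation}
One may think of $y(t,s)$ as the probability that a walk started at $t$ visits $s$, when it jumps from $v$ to $v-j$ with probability $q_j(\delta_v)$ and is killed where $\delta_v=0$. We write
\[
y_k(s)=y(s+k,s),\qquad Y_k(s)=\sum_{u=0}^ky_u(s),\qquad \theta_k(s)=\frac{k\,y_k(s)}{Y_{k-1}(s)}\quad(k\ge1),
\]
and $G_k^c(s)=\sum_{u=0}^k\psi_{k-u}(c)y_u(s)$. Because $\psi(-d_t)*\psi(a)=\psi(-\delta_t)$,
\begin{equation}\label{fact}
G(s+k,s)=G_k^a(s),\qquad \sum_{j=0}^kG(s+j,s)=G_k^{a+1}(s).
\end{equation}
In particular $G(s+k,s)\ge\psi_k(a)$ when $a>0$.

\subsection{Main assumptions and propositions}
\begin{assumption}\label{A1}
The law of $(d_t)_{t\in\mathbb Z}$ is invariant under the shift by some integer $p\ge1$. The number $a=\min_{1\le i\le p}\operatorname{ess\,inf}d_i$ is finite, and $d_t\le a+w$ almost surely, where $0<w\le1$.
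\end{assumption}
\begin{assumption}\label{A2}
$\varepsilon_t=\sigma_t\xi_t$, where the constants $\sigma_t>0$ have period $p$, and the $\xi_t$ are i.i.d.\ with mean $0$ and variance $1$ and are independent of $(d_t)$.
\end{assumption}

For $\kappa>0$, we say that $R(\kappa)$ holds if for every $\eta>0$ there is $\rho>0$ such that
\[
\PP\big(\#\{1\le t\le n:\delta_t\le\eta\}<\rho n\big)=o(n^{-\kappa}).
\]
Let $\alpha(n)$ be the supremum of $|\PP(U\cap U')-\PP(U)\PP(U')|$ over $t\in\mathbb Z$, $U\in\sigma(d_u,u\le t)$ and $U'\in\sigma(d_u,u\ge t+n)$. Each main theorem uses one of the following conditions.

\begin{condition}\label{C1}
The sequence $(d_t)$ is ergodic under the shift by $p$.
\end{condition}
\begin{condition}\label{C2}
$R(2w)$ holds.
\end{condition}
\begin{condition}\label{C3}
$\alpha(n)=O(n^{-\beta})$ for some $\beta>2w$.
\end{condition}

Condition \ref{C3} implies Condition \ref{C1}, and it implies Condition \ref{C2} by Proposition \ref{P4} below. It holds for deterministic periodic orders, for which $\alpha(n)=0$. It also holds for i.i.d.\ orders and for functions of a stationary, irreducible, aperiodic finite Markov chain. Conditions \ref{C1} and \ref{C2} hold for a continuous function of an irrational rotation with uniform phase, since the times with $\delta_t\le\eta$ then have bounded gaps.

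Put
\begin{equation}\label{L}
\ell_\lambda(n)=\max_{1\le s\le p}\|Y_n(s)\|_\lambda,\qquad \ell=\ell_2,\qquad L(n)=\frac1p\sum_{s=1}^p\sigma_s^2\,E\,Y_n(s)^2 .
\end{equation}
These sequences are nondecreasing, $\ell_\lambda\ge1$, and $L/\ell^2$ is bounded away from zero and infinity.

Besides standard facts on regular variation \cite{BGT}, we use two published inequalities. McLeish \cite[Lemma 2.1]{M} proved that if $Z$ is a function of $(d_u)_{u\ge t+n}$ and $1\le\nu\le\nu'\le\infty$, then
\begin{equation}\label{mcl}
\|E(Z\mid d_u,u\le t)-EZ\|_\nu\le6\,\alpha(n)^{1/\nu-1/\nu'}\|Z\|_{\nu'}.
\end{equation}
Von Bahr and Esseen \cite{BE} proved that $E|\sum Z_i|^\nu\le2\sum E|Z_i|^\nu$ for martingale differences $Z_i$ and $1\le\nu\le2$.

The first three propositions are deterministic. They hold for every sequence $(\delta_t)$ in $[0,w]$.

\begin{proposition}\label{P1}
For all $s$ and all $n\ge1$ we have $0\le\theta_n(s)\le w$. Consequently
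\begin{equation}\label{prod}
Y_n(s)=\prod_{k=1}^n\Big(1+\frac{\theta_k(s)}k\Big)\le2n^w,\qquad n\,y_n(s)\le Y_{n-1}(s).
\end{equation}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{P1}]
Take $s=0$ and omit it from the notation. Applying \eqref{rep} to the indicator of $(u,\infty)$ gives
\begin{equation}\label{exit}
\sum_{v=u+1}^ny(n,v)\,T_{v-u}(\delta_v)=1,\qquad u<n.
\end{equation}
Put $F_v=\sum_{u=0}^{v-1}T_{v-u}(\delta_v)y_u$. Multiplying \eqref{exit} by $y_u$ and summing over $0\le u<n$, we get
\begin{equation}\label{mass}
\sum_{v=1}^ny(n,v)F_v=Y_{n-1}.
\end{equation}
Let $\chi$ be a sequence with $\chi(0)=0$. Since $y_v=\sum_{u=0}^{v-1}q_{v-u}(\delta_v)y_u$ for $v\ge1$, formula \eqref{rep} applied to $f(v)=\chi(v)y(v,0)$ reads
\begin{equation}\label{comm}
\chi(n)y_n=\sum_{v=1}^ny(n,v)\sum_{u=0}^{v-1}\big(\chi(v)-\chi(u)\big)q_{v-u}(\delta_v)y_u .
\end{equation}
For $\chi(v)=v$, the inner sum equals $\delta_vF_v$ by \eqref{sib}. Hence
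\[
n\,y_n=\sum_{v=1}^ny(n,v)F_v\,\delta_v .
\]
By \eqref{mass}, $\theta_n$ is therefore a convex combination of $\delta_1,\dots,\delta_n$. The rest follows from $Y_0=1$, $Y_k=(1+\theta_k/k)Y_{k-1}$ and \eqref{sib}.
\end{proof}

The next proposition is the central estimate. It shows that $\theta_n$ is small as soon as small values of $\delta_t$ occur with a positive density, however low that density is.

\begin{proposition}\label{P2}
Let $0<\eta\le\frac12$ and $\rho>0$, and let $r,n$ be integers with $1\le r\le n/2$. Suppose that any $r$ consecutive integers in $(s,s+n]$ include at least $\rho r$ times $t$ with $\delta_t\le\eta$. Then
\[
\theta_n(s)\le4\eta+\frac{96}{\rho\eta^2}\Big(\frac rn\Big)^{\eta}.
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{P2}]
Take $s=0$ and put
\[
\mathcal H=\{v:\ n/2<v\le n,\ \delta_v>2\eta\},\qquad \Sigma=\sum_{v\in\mathcal H}y(n,v)\,v^{-\delta_v}.
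\]

$(i)$ We first show that $\theta_n\le4\eta+12\Sigma$. Use \eqref{comm} with $\chi(v)=(v-n/2)_+$. The inner sum vanishes for $v\le n/2$. For larger $v$ it is at most $\delta_vF_v$, because $\chi(v)-\chi(u)\le v-u$. With \eqref{mass}, this gives
\[
\frac n2\,y_n\le2\eta Y_{n-1}+\sum_{v\in\mathcal H}y(n,v)F_v .
\]
In the sum defining $F_v$, the terms with $u<v/2$ have $T_{v-u}(\delta_v)\le2v^{-\delta_v}$. The other terms have $y_u\le2Y_{n-1}/v$ by \eqref{prod}, and $\sum_{j=1}^vT_j(\delta_v)=\psi_{v-1}(2-\delta_v)\le2v^{1-\delta_v}$. Thus $F_v\le6Y_{n-1}v^{-\delta_v}$, and the claim follows.

$(ii)$ We now bound $\Sigma$. Let $f$ be the indicator of $\{1\le t\le n:\delta_t\le\eta\}$, and let $\Phi=\psi(\eta)*f\ge0$. For $1\le v\le n$,
\[
(A\Phi)(v)=\sum_{j=0}^{v-1}\psi_j(\eta-\delta_v)f(v-j).
\]
If $\delta_v\le\eta$, all coefficients in this sum are nonnegative, and \eqref{sib} gives
\[
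(A\Phi)(v)\le\psi_{v-1}(1+\eta-\delta_v)\le2v^{\eta-\delta_v}\le4n^\eta\,T_v(\delta_v).
\]
If $\delta_v>\eta$, then $f(v)=0$, so that $(A\Phi)(v)=-\sum_{j\ge1}q_j(\delta_v-\eta)f(v-j)\le0$. If moreover $v\in\mathcal H$, then $x=\delta_v-\eta$ lies in $[\eta,1-\eta]$, and $f(v-j)=1$ for at least $\rho r$ values of $j$ in $[1,r]$. Since $q_j(x)$ is nonincreasing in $j$,
\[
-(A\Phi)(v)\ge\rho r\,q_r(x)=\rho xT_r(x)\ge\rho\eta^2r^{\eta-\delta_v}\ge\tfrac12\rho\eta^2\,n^\eta(n/r)^\eta\,v^{-\delta_v}.
\]
The last step uses $(v/r)^{\delta_v}\ge(n/(2r))^{2\eta}\ge\frac12(n/r)^{2\eta}$. We insert these three bounds in \eqref{rep} and use \eqref{exit} with $u=0$ to obtain
\[
0\le\Phi(n)\le4n^\eta-\tfrac12\rho\eta^2n^\eta(n/r)^\eta\,\Sigma .
\]
Hence $\Sigma\le8\rho^{-1}\eta^{-2}(r/n)^\eta$. Together with $(i)$, this proves the proposition.
\end{proof}

\begin{proposition}\label{P3}
Let $c>0$ and $\omega_{k,u}=k^{-1}+k^{-c}(k-u+1)^{c-1}$. For $k\ge1$,
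\[
|G_k^c(s)-\psi_k(c)Y_k(s)|\le Ck^{c-1}\sum_{u=1}^k\omega_{k,u}\,u\,y_u(s),
\]
where $C$ depends only on $c$. The sums $\sum_{u=1}^k\omega_{k,u}$ are bounded, and $\omega_{k,u}\to0$ as $k\to\infty$ for fixed $u$. In particular $G_k^c(s)\le C(k+1)^{c-1}Y_k(s)$ for $k\ge0$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{P3}]
The difference equals $\sum_{u=1}^k(\psi_{k-u}(c)-\psi_k(c))y_u(s)$. For $u\le k/2$,
\[
|\psi_k(c)-\psi_{k-u}(c)|=\Big|\sum_{k-u<i\le k}\psi_i(c-1)\Big|\le Cuk^{c-2}.
\]
For $u>k/2$, we bound the two terms separately and use $1\le2u/k$. The statements about $\omega_{k,u}$ are immediate, and the last bound follows from \eqref{prod}.
\end{proof}

\begin{proposition}\label{P4}
Suppose that Assumption \ref{A1} holds.
\begin{enumerate}
\item[(i)] If $\alpha(n)=O(n^{-\beta})$, then $R(\kappa)$ holds for every $\kappa\in(0,\beta)$.
\item[(ii)] If $R(\kappa)$ holds, then for all $\gamma>0$ and $K\ge1$,
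\[
\sup_s\PP\Big(\max_{n\le k\le Kn}\theta_k(s)>\gamma\Big)=o(n^{-\kappa}).
\]
\item[(iii)] If $R(\lambda w)$ holds with $\lambda\ge1$, then $\ell_\lambda$ is slowly varying. Moreover $\sup_s\|Y_k(s)-Y_n(s)\|_\lambda=o(\ell_\lambda(n))$, uniformly for $k/n$ in a compact subset of $(0,\infty)$.
\item[(iv)] Let Condition \ref{C2} hold, let $c>0$, and put $e_n^c(k)=\sup_s\|G_k^c(s)-\psi_k(c)Y_n(s)\|_2$. Then $e_n^c(k)\le C(k+1)^{c-1}\ell(\max(k,n))$. Moreover $e_n^c(k)=o(n^{c-1}\ell(n))$, uniformly for $k/n$ in a compact subset of $(0,\infty)$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{P4}]
$(i)$ Let $I_t=\one\{\delta_t\le\eta\}$. By the definition of $a$, there is $\rho>0$ with $\sum_{t=1}^nEI_t\ge3\rho n$ for $n\ge p$. Put $m=\lfloor n/\log^2n\rfloor$ and $J_t=E(I_t\mid d_u,u\le t-m)$. By \eqref{mcl} and Markov's inequality,
\[
\PP\Big(\sum_{t=1}^n(EI_t-J_t)>\rho n\Big)\le6\alpha(m)/\rho .
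\]
Along each residue class modulo $m$, the $J_t-I_t$ are martingale differences bounded by one, and there are at most $2n/m$ of them. Azuma's inequality gives
\[
\PP\Big(\sum_{t=1}^n(J_t-I_t)>\rho n\Big)\le m\exp\big(-\rho^2n/(4m)\big).
\]
Both bounds are $o(n^{-\kappa})$.

$(ii)$ Take $\eta=\min(\gamma/8,1/2)$ and the corresponding $\rho$. Choose $h\in(0,\frac14]$ so that $192\rho^{-1}\eta^{-2}(2h)^\eta\le\gamma/2$, and put $m=p\lfloor hn/p\rfloor$. For large $n$, the interval $(s,s+Kn]$ contains a bounded number of blocks $(jm,(j+1)m]$, $j\in\mathbb Z$. Outside an event of probability $o(n^{-\kappa})$, each of them contains at least $\rho m$ times with $\delta_t\le\eta$. Any $2m$ consecutive integers contain a full block. Proposition \ref{P2}, with $r=2m$ and density $\rho/2$, then gives $\theta_k(s)\le\gamma$ for all $k\in[n,Kn]$.

$(iii)$ By Proposition \ref{P1}, for every $\gamma>0$,
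\begin{equation}\label{split}
k\,y_k(s)\le\gamma Y_{k-1}(s)+2k^w\one\{\theta_k(s)>\gamma\}.
\end{equation}
By $(ii)$, the last term tends to zero in $L^\lambda$. Since $\ell_\lambda\ge1$ and $\gamma$ is arbitrary,
\begin{equation}\label{small}
\sup_s\|k\,y_k(s)\|_\lambda=o(\ell_\lambda(k-1)).
\end{equation}
Thus $\ell_\lambda(k)/\ell_\lambda(k-1)=1+o(1/k)$, which implies slow variation. The second claim follows by summing the bounds \eqref{small} for the terms $y_u(s)$ with $u$ between $k$ and $n$.

$(iv)$ The first bound follows from Proposition \ref{P3}. That proposition, \eqref{small} and the monotonicity of $\ell$ also give $\sup_s\|G_k^c(s)-\psi_k(c)Y_k(s)\|_2=o(k^{c-1}\ell(k))$. By $(iii)$ we may replace $Y_k(s)$ by $Y_n(s)$.
\end{proof}

The weights $Y_n(s)$ may diverge as $n\to\infty$, so the ergodic theorem does not give a law of large numbers for them. We obtain one by comparing successive scales.

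\begin{proposition}\label{P5}
Suppose that Assumptions \ref{A1}--\ref{A2} and Condition \ref{C3} hold. Let $\varphi_n:\mathbb Z\to\mathbb R$ be deterministic, with $\varphi_n(\lceil nx\rceil)\to\varphi(x)$ in $L^2(\mathbb R)$. Then
\[
\frac1{\sqrt{nL(n)}}\sum_{s\in\mathbb Z}\varphi_n(s)Y_n(s)\varepsilon_s\ \Longrightarrow\ N\Big(0,\int\varphi^2\Big).
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{P5}]
Choose $1<\nu<\nu'\le2$ with $2\nu'w<\beta$. By Proposition \ref{P4}, $R(2\nu'w)$ holds and $\ell_{2\nu'}(n)=n^{o(1)}$. For multiples $n$ of $p$, put
\[
W_{n,i}=\frac1n\sum_{in<s\le(i+1)n}\sigma_s^2Y_n(s)^2,\qquad \Delta(n)=\frac{\|W_{n,0}-L(n)\|_\nu}{L(n)}.
\]
The $W_{n,i}$ are identically distributed with mean $L(n)$. We first prove that $\Delta(n)\to0$.

Fix an integer $K$ with $24K^{1/\nu-1}<\frac12$. Let $N\to\infty$ through multiples of $p$, and put $n=p\lfloor N/(Kp)\rfloor$ and $\overline W=K^{-1}\sum_{i=0}^{K-1}W_{n,i}$. For large $N$ and every $\gamma>0$, \eqref{prod} gives
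\[
Y_n(s)^2\le Y_N(s)^2\le(2K)^{2\gamma}Y_n(s)^2+4N^{2w}\one\Big\{\max_{n\le k\le2Kn}\theta_k(s)>\gamma\Big\}.
\]
By Proposition \ref{P4}$(ii)$, the last term tends to zero in $L^\nu$, uniformly in $s$. Since $0\le N-Kn<Kp$, averaging over $s\le Kn$ instead of $s\le N$ changes $W_{N,0}$ by $N^{-1+o(1)}$ in $L^\nu$. As $\gamma$ is arbitrary and $\|\overline W\|_\nu\le L(n)(1+\Delta(n))$, we obtain
\begin{equation}\label{scale}
\|W_{N,0}-\overline W\|_\nu=o(1)\,L(n)\,(1+\Delta(n)).
\end{equation}

The variable $W_{n,i}$ depends only on the $d_t$ with $in<t\le(i+2)n$. Let $W'_{n,i}$ be its conditional expectation given $(d_t)_{t\le(i-1)n}$. By \eqref{mcl},
\[
\|W'_{n,i}-L(n)\|_\nu\le C\alpha(n)^{1/\nu-1/\nu'}\ell_{2\nu'}(n)^2\to0 .
\]
Along each residue class of $i$ modulo $3$, the $W_{n,i}-W'_{n,i}$ are martingale differences of $L^\nu$ norm at most $2L(n)\Delta(n)$. The von Bahr--Esseen inequality gives
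\begin{equation}\label{avg}
\|\overline W-L(n)\|_\nu\le12K^{1/\nu-1}L(n)\Delta(n)+o(1).
\end{equation}
Now $\|W_{N,0}-L(N)\|_\nu\le2\|W_{N,0}-L(n)\|_\nu$ and $L(N)\ge L(n)$. So \eqref{scale} and \eqref{avg} yield
\[
\Delta(N)\le\tfrac12\Delta(n)+o(1).
\]
Since $n<N$, induction shows that $\Delta$ is bounded. Since $n\to\infty$, taking upper limits then shows that $\Delta\to0$.

For $x<x'$, choose a multiple $m$ of $p$ with $m=n(x'-x)+O(1)$. Proposition \ref{P4}$(iii)$ allows us to replace $Y_n(s)$ by $Y_m(s)$ and $L(n)$ by $L(m)$. Hence, as $n\to\infty$ through all integers,
\begin{equation}\label{lln}
\frac1{nL(n)}\sum_{nx<s\le nx'}\sigma_s^2Y_n(s)^2\to x'-x\quad\text{in }L^1 .
\end{equation}

The variance of the normalized sum in the proposition is at most $\frac pn\sum_s\varphi_n(s)^2$. By approximation in $L^2(\mathbb R)$, we may therefore assume that $\varphi_n(s)=\varphi(s/n)$ for a step function $\varphi$ of compact support. The sum is then $\sum_sb_{n,s}\xi_s$, with weights $b_{n,s}$ that depend only on the orders. By \eqref{lln}, $\sum_sb_{n,s}^2\to\int\varphi^2$ in probability. Also
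\[
E\max_s|b_{n,s}|^{2\nu'}\le Cn^{1-\nu'}\ell_{2\nu'}(n)^{2\nu'}\to0 .
\]
Every subsequence has a further subsequence along which $\sum_sb_{n,s}^2\to\int\varphi^2$ and $\max_s|b_{n,s}|\to0$ almost surely. Along it, Lindeberg's theorem applies conditionally on the orders. Taking expectations of the conditional characteristic functions completes the proof.
\end{proof}

\section{Asymptotic properties of the time-varying ARFIMA process}\label{sec3}
The first theorem needs no mixing and makes no assumption on the noise.

\begin{theorem}\label{T1}
Suppose that Assumption \ref{A1} and Condition \ref{C1} hold, with $a>0$. Then almost surely, for every $s$, the sequence $k\mapsto Y_k(s)$ is nondecreasing and slowly varying, and
\begin{equation}
G(s+k,s)\sim\frac{Y_k(s)}{\Gamma(a)}\,k^{a-1},\qquad k\to\infty .
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{T1}]
By the ergodic theorem, almost surely, for every $s$ and every rational $\eta\in(0,\frac12]$,
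\[
\#\{s<t\le s+n:\delta_t\le\eta\}=2\rho_\eta n+o(n),\qquad\text{with }\rho_\eta>0.
\]
Fix $h\in(0,\frac12)$. The error in this formula is $o(n)$ uniformly over all lengths up to $n$. So the hypothesis of Proposition \ref{P2} holds for large $n$, with $r=\lfloor hn\rfloor$ and $\rho=\rho_\eta$. Hence
\[
\limsup_{n\to\infty}\theta_n(s)\le4\eta+96\rho_\eta^{-1}\eta^{-2}h^\eta .
\]
Letting $h\to0$ and then $\eta\to0$, we get $\theta_n(s)\to0$. By \eqref{prod}, $Y_k(s)$ is slowly varying. Since $u\,y_u(s)\le\theta_u(s)Y_k(s)$ for $u\le k$, Proposition \ref{P3} gives $G_k^a(s)=\psi_k(a)Y_k(s)+o(k^{a-1}Y_k(s))$. We conclude by \eqref{fact}.
\end{proof}

A \emph{causal solution} of \eqref{model} is a process of the form $X_t=\sum_{s\le t}g(t,s)\varepsilon_s$, where the $g(t,s)$ are functions of the orders and $\sup_tEX_t^2<\infty$, which satisfies \eqref{model} in quadratic mean.

\begin{theorem}\label{T2}
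Suppose that Assumptions \ref{A1}--\ref{A2} and Condition \ref{C2} hold, with $a>0$. Then \eqref{model} has a causal solution if and only if $a<\frac12$. In that case the causal solution is unique, it is given by $X_t=\sum_{s\le t}G(t,s)\varepsilon_s$, and its law is invariant under the shift by $p$. The function $L$ of \eqref{L} is slowly varying, and for every $t$,
\begin{equation}\label{cov}
\Cov(X_t,X_{t+k})\sim\frac{\Gamma(1-2a)}{\Gamma(a)\Gamma(1-a)}\,L(k)\,k^{2a-1},\qquad k\to\infty .
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{T2}]
We have $|\psi_j(-d_t)|\le C(j+1)^{-1-a}$. So for any process of the stated form, the series in \eqref{model} converges absolutely in $L^2$, and its sum is
\[
\sum_{s\le t}\Big(\sum_{j=0}^{t-s}\psi_j(-d_t)g(t-j,s)\Big)\varepsilon_s .
\]
By \eqref{green}, this equals $\varepsilon_t$ for all $t$ if and only if $g=G$ almost surely. Therefore
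\begin{equation}\label{crit}
\text{a causal solution exists}\iff\sup_t\sum_{s\le t}E\,G(t,s)^2<\infty .
\end{equation}
This argument applies to any bounded orders with a positive lower bound.

If $a\ge\frac12$, the series in \eqref{crit} diverges, since $G(s+k,s)\ge\psi_k(a)$. If $a<\frac12$, Proposition \ref{P3} gives
\begin{equation}\label{Gbound}
\|G(s+k,s)\|_2\le C(k+1)^{a-1}\ell(k).
\end{equation}
By Proposition \ref{P4}$(iii)$, $\ell$ and $L$ are slowly varying, so the series converges. Invariance under the shift by $p$ is inherited from $(d_t,\varepsilon_t)$.

It remains to evaluate
\[
\Cov(X_t,X_{t+k})=\sum_{j\ge0}\sigma_{t-j}^2\,E\big[G_j^a(t-j)\,G_{j+k}^a(t-j)\big].
\]
Fix $h\in(0,1)$. By \eqref{Gbound} and Karamata's theorem, the terms with $j<hk$ or $j>k/h$ contribute at most $C(h^a+h^{1-2a})k^{2a-1}L(k)$ for large $k$. By Proposition \ref{P4}$(iv)$, the other terms contribute
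\[
\sum_{hk\le j\le k/h}\psi_j(a)\psi_{j+k}(a)\,\sigma_{t-j}^2EY_k(t-j)^2+o\big(k^{2a-1}L(k)\big).
\]
The nonnegative weights $\sigma_s^2EY_k(s)^2$ have period $p$ in $s$ and average $L(k)$. Grouping the terms by periods and dividing by $k^{2a-1}L(k)$, we obtain a Riemann sum with limit $\Gamma(a)^{-2}\int_h^{1/h}x^{a-1}(1+x)^{a-1}dx$. As $h\to0$, this tends to the constant in \eqref{cov}.
\end{proof}

Let $\mathcal W$ be a two-sided standard Brownian motion, and put
\[
Z_a(\tau)=\int_{\mathbb R}\frac{(\tau-x)_+^a-(-x)_+^a}{\Gamma(1+a)}\,d\mathcal W(x),\qquad
Z_a^+(\tau)=\int_0^\tau\frac{(\tau-x)^a}{\Gamma(1+a)}\,d\mathcal W(x).
\]
These are the fractional Brownian motions of types I and II with index $a+\frac12$.

\begin{theorem}\label{T3}
Suppose that Assumptions \ref{A1}--\ref{A2} and Condition \ref{C3} hold.
\begin{enumerate}
\item[(i)] Let $0<a<\frac12$, let $X$ be the causal solution, and for $i=1,\dots,p$ put
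\[
S_{n,i}(\tau)=\frac{p}{n^{a+1/2}L(n)^{1/2}}\sum_{\substack{1\le t\le n\tau\\ t\equiv i\ (\mathrm{mod}\ p)}}X_t .
\]
Then $(S_{n,1},\dots,S_{n,p})\Longrightarrow(Z_a,\dots,Z_a)$ in $D[0,1]^p$, with the same process $Z_a$ in every coordinate.
\item[(ii)] For every $a>-\frac12$, the finite-dimensional distributions of the process $n^{-a-1/2}L(n)^{-1/2}\sum_{1\le t\le n\tau}X_t^+$, $0\le\tau\le1$, converge to those of $Z_a^+$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{T3}]
$(i)$ In the partial sum, replace each $G(t,s)$ by $\psi_{t-s}(a)Y_n(s)$. With the convention $e_n^a(k)=0$ for $k<0$, the mean square of the error is at most
\[
\sum_{s\le n}\Big(\sum_{t=1}^ne_n^a(t-s)\Big)^2 .
\]
Fix $K\ge1$. By the two bounds of Proposition \ref{P4}$(iv)$, and because $a>0$, we have $\sum_{k\le(K+1)n}e_n^a(k)=o(n^a\ell(n))$. So the terms with $s>-Kn$ contribute $o(n^{2a+1}L(n))$. For large $n$, the others contribute at most
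\[
Cn^2\sum_{j\ge Kn}j^{2a-2}\ell(2j)^2\le CK^{2a-1}n^{2a+1}L(n).
\]
Since $K$ is arbitrary, $S_{n,i}(\tau)$ differs by $o(1)$ in $L^2$ from the sum in Proposition \ref{P5} with
\[
\varphi_n(s)=p\,n^{-a}\sum_{1\le t\le n\tau,\ t\equiv i}\psi_{t-s}(a).
\]
The functions $\varphi_n(\lceil nx\rceil)$ are bounded by $C(1+|x|)^{a-1}$. They converge pointwise, hence in $L^2(\mathbb R)$, to the integrand of $Z_a(\tau)$, which does not depend on $i$. Applying Proposition \ref{P5} to linear combinations gives the joint convergence of the finite-dimensional distributions.

By \eqref{cov} and the monotonicity of $L$, we have $|\Cov(X_t,X_{t+k})|\le C(k+1)^{2a-1}L(n)$ for $0\le k\le n$. Hence
\[
E|S_{n,i}(\tau)-S_{n,i}(\tau')|^2\le C\Big|\frac{\lfloor n\tau\rfloor-\lfloor n\tau'\rfloor}n\Big|^{1+2a}.
\]
As $1+2a>1$, the Cauchy--Schwarz inequality and the moment criterion \cite[Theorem 13.5]{Bi} give tightness.

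$(ii)$ By \eqref{fact}, the partial sum is $\sum_{s=1}^{\lfloor n\tau\rfloor}G^{a+1}_{\lfloor n\tau\rfloor-s}(s)\varepsilon_s$. Since $2a>-1$, Proposition \ref{P4}$(iv)$ gives $\sum_{k\le n}e_n^{a+1}(k)^2=o(n^{2a+1}L(n))$. We may therefore apply Proposition \ref{P5} to linear combinations of the sequences
\[
\varphi_n(s)=n^{-a}\psi_{\lfloor n\tau\rfloor-s}(a+1)\one\{s\ge1\}.
\]
The corresponding functions converge almost everywhere to the integrand of $Z_a^+(\tau)$, and their norms converge to its norm. So they converge in $L^2(\mathbb R)$, as required.
\end{proof}

\section{Examples and counterexamples}\label{sec4}
We first compute $L$ in two cases. The first is the periodic model of \cite{ABH}. In the second the orders are independent and the infimum need not be attained.

\begin{proposition}\label{P6}
Suppose that Assumptions \ref{A1}--\ref{A2} hold.
\begin{enumerate}
\item[(i)] Let the orders be deterministic with period $p$. Then the $p\times p$ matrix with entries
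\[
\Pi_{ik}=\frac1p\sum_{z^p=1}z^{k-i}(1-z)^{d_i-a}\qquad(\text{where }0^0=1)
\]
is invertible, and
\[
L(n)\to L(\infty)=\frac1p\sum_{k=1}^p\sigma_k^2\Big(\sum_{i=1}^p(\Pi^{-1})_{ik}\Big)^2<\infty .
\]
\item[(ii)] Let the orders be i.i.d., with $p=1$. Then $L(n)\sim C\,(E\,n^{-\delta_0})^{-2}$ for some $C\in(0,\infty)$. In particular, for $0<a<\frac12$ there is $C'\in(0,\infty)$ such that
\[
\Cov(X_0,X_k)\sim\frac{C'}{k\,(E\,k^{-d_0})^2}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{P6}]
$(i)$ We have $\Pi=I-Q$, where $Q_{ik}$ is the sum of $q_j(\delta_i)$ over the $j\ge1$ with $j\equiv i-k$ modulo $p$. The matrix $Q$ is substochastic. Its row $i$ vanishes if $\delta_i=0$, which happens for some $i$. Otherwise $Q_{i,i-1}\ge\delta_i>0$, with indices taken modulo $p$. So every state leads to a zero row, and the spectral radius of $Q$ is less than one. Summing the nonnegative series $y=\sum_{m\ge0}(I-A)^m$ over residue classes gives $\sum_{t\equiv i}y(t,k)=\sum_m(Q^m)_{ik}=(\Pi^{-1})_{ik}$. Hence $Y_n(k)\to\sum_i(\Pi^{-1})_{ik}$.

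$(ii)$ Put $u_k=Ey_k(0)$, $U_n=EY_n(0)$ and $M_n=EY_n(0)^2$. Since $\delta_k$ is independent of $y_j(0)$ for $j<k$, we have $u_k=\sum_{j=1}^kE[q_j(\delta_0)]u_{k-j}$ for $k\ge1$. Thus
\begin{equation}\label{gen}
\sum_{k\ge0}u_kz^k=\frac1{E(1-z)^{\delta_0}},\qquad0\le z<1 .
\end{equation}
The function $E\,x^{-\delta_0}$ is slowly varying at infinity, because $E[\delta_0x^{-\delta_0}]/E\,x^{-\delta_0}\to\operatorname{ess\,inf}\delta_0=0$. Karamata's Tauberian theorem gives $U_n\sim1/E\,n^{-\delta_0}$.

For $s\ge1$, the variable $\zeta_s=(Au)(s)=u_s-\sum_{j=1}^sq_j(\delta_s)u_{s-j}$ is a centred function of $\delta_s$. Applying \eqref{rep} to $u$ and summing over $t\le n$, we get
\[
Y_n(0)=U_n-\sum_{s=1}^n\zeta_sY_{n-s}(s).
\]
As $Y_{n-s}(s)$ depends only on $\delta_{s+1},\dots,\delta_n$, the terms are orthogonal. With $V_s=E\zeta_s^2$, this gives
\begin{equation}\label{ren}
M_n=U_n^2+\sum_{s=1}^nV_sM_{n-s}.
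\end{equation}
By Proposition \ref{P4}, $M_n$ is nondecreasing and slowly varying. Dividing \eqref{ren} by $M_n$, we find that $V=\sum_sV_s\le1$ and $U_n^2/M_n\to1-V$.

It remains to exclude $V=1$. We have $u_k\le\ell(k)/k=O(k^{-4/5})$ and $q_j\le1/j$. Hence $|\zeta_s|\le Cs^{-3/4}$ and $V_s\le Cs^{-3/2}$. If $V=1$, then $1-\sum_sV_sz^s\le C(1-z)^{1/2}$, and \eqref{ren} gives $\sum_nM_nz^n\ge C^{-1}(1-z)^{-3/2}$. This contradicts the slow variation of $M_n$.
\end{proof}

For i.i.d.\ orders that are uniform on $[a,a+w]$, with $0<a<\frac12$, the autocovariance is therefore of exact order $k^{2a-1}\log^2k$.

For $p=2$ and unit noise variance, let $w=|d_1-d_2|>0$. The column sums of $\Pi^{-1}$ are $2$ for the season with the smaller order and $2^{1-w}$ for the other, so $L(\infty)=2+2^{1-2w}$. Table \ref{Tab1} evaluates the formulas for the two designs simulated in \cite{ABH} and for a design with a unit root. For small $w$ the limit is approached slowly, since $Y_n(s)\le\psi_n(1+w)$.

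\begin{table}[h!]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
$(d_1,d_2)$ & $(0.2,\,0.15)$ & $(0.49,\,0.4)$ & $(1,\,0.1)$\\ \hline
Exponents for $(1-B)^{-d_t}\varepsilon_t$ & $(-0.6,\,-0.7)$ & $(-0.02,\,-0.2)$ & not defined\\ \hline
Exponents for the solution of \eqref{model} & $(-0.7,\,-0.7)$ & $(-0.2,\,-0.2)$ & $(-0.8,\,-0.8)$\\ \hline
$L(\infty)$ & $3.866$ & $3.765$ & $2.574$\\ \hline
\end{tabular}
\caption{Decay exponents of the autocovariance within each of the two seasons.}
\label{Tab1}
\end{table}

We now show that the bound $w\le1$, the threshold $2w$ for the mixing exponent, and the independence of orders and noise are each needed.

\begin{theorem}\label{T4}
Let $0<a<\frac12$, and let the noise be i.i.d.\ with mean $0$ and variance $1$.
\begin{enumerate}
\item[(i)] Let $w>1$. Put $d_t=a$ if $p$ divides $t$, and $d_t=a+w$ otherwise. For all large $p$, we have $\limsup_k|G(k,0)|^{1/k}>1$, and there is no causal solution.
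\item[(ii)] Let $0<w\le1$ and $0<\beta<2w$, and put $a^*=a+w-\beta/2>a$. There are stationary orders, independent of the noise and taking both values $a$ and $a+w$, with $\alpha(n)=O(n^{-\beta})$, for which a causal solution exists if and only if $a^*<\frac12$. When it exists, $\Cov(X_0,X_k)=k^{2a^*-1+o(1)}$.
\item[(iii)] Let $d_t=D(\varepsilon_{t-1})$, where $D$ is measurable with values in $[a,a+1]$ and $\operatorname{ess\,inf}d_0=a$. If $b=\Cov(D(\varepsilon_0),\varepsilon_0)\ne0$, then
\[
EX_n^+\sim\frac{b}{\Gamma(1+a)\,E\,n^{-d_0}},
\]
so that $|EX_n^+|$ grows at least as fast as a multiple of $n^a$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{T4}]
$(i)$ Let $f=\psi(-a-w)*G(\cdot,0)$. By \eqref{green}, $f$ is supported on the multiples of $p$. Also $\psi(w)*f=\psi(-a)*G(\cdot,0)$ equals $1$ at $0$ and vanishes at the positive multiples of $p$. With $\Psi_p(z)=\sum_{m\ge0}\psi_{mp}(w)z^m$, these facts give
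\[
\sum_{k\ge0}G(k,0)z^k=\frac{(1-z)^{-a-w}}{\Psi_p(z^p)}.
\]
Choose $z_0\in(-1,0)$ so close to zero that $\sum_{m\ge1}m^{w-1}z_0^m<0$. Since $w>1$, dominated convergence shows that $\Gamma(w)p^{1-w}\Psi_p(z_0)$ tends to this negative number as $p\to\infty$. But $\Psi_p(0)=1$, so $\Psi_p$ has a zero in $(z_0,0)$ for large $p$. The generating function above then has a pole inside the unit disc, which proves the first claim. By periodicity, $\sum_{t=1}^p\sum_{s\le t}G(t,s)^2\ge\sum_kG(k,0)^2=\infty$, and \eqref{crit} gives the second.

$(ii)$ Let $(N_s)$ be i.i.d.\ nonnegative integers, independent of the noise, with $\PP(N_s>j)=\frac12(j+1)^{-1-\beta}$ for $j\ge0$. Put $d_t=a+w$ if $N_s>t-s$ for some $s\le t$, and $d_t=a$ otherwise. Both values have positive probability, since $\sum_j\PP(N_0>j)<\infty$.

The event $\mathcal E_n=\{N_s>n-s\text{ for some }s\le0\}$ has probability of exact order $n^{-\beta}$. Outside $\mathcal E_n$, the orders $(d_t)_{t\ge n}$ agree with a function of $(N_s)_{s>0}$. Hence $\alpha(n)\le2\PP(\mathcal E_n)=O(n^{-\beta})$. On $\mathcal E_n$ we have $d_t=a+w$ for $0\le t\le n$, and so $G(t,s)=\psi_{t-s}(a+w)$ for $0\le s\le t\le n$. Therefore $EG(k,0)^2\ge C^{-1}k^{2a^*-2}$, and by \eqref{crit} there is no causal solution if $a^*\ge\frac12$.

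For the upper bound, take $0<\kappa<\beta$ and $0<\gamma<w-\kappa/2$. By \eqref{split} and Proposition \ref{P4}$(i)$--$(ii)$,
\[
\ell(k)\le(1+\gamma/k)\,\ell(k-1)+Ck^{w-\kappa/2-1}.
\]
Iterating gives $\ell(k)=O(k^{w-\kappa/2})$. By Proposition \ref{P3}, $\|G(k,0)\|_2\le k^{a^*-1+o(1)}$. So if $a^*<\frac12$, the causal solution exists, and the Cauchy--Schwarz inequality gives $\Cov(X_0,X_k)\le k^{2a^*-1+o(1)}$. Finally, since $G\ge0$,
\[
\Cov(X_k,X_{2k})\ge\PP(\mathcal E_{2k})\sum_{j=0}^k\psi_j(a+w)\psi_{j+k}(a+w)\ge C^{-1}k^{2a^*-1}.
\]

$(iii)$ The triangular matrix $G$ is also a left inverse of the matrix $(\psi_{t-s}(-d_t))$. So for $t>s$,
\[
G(t,s)=G(t,s+1)\,d_{s+1}-\sum_{j\ge2}G(t,s+j)\psi_j(-d_{s+j}).
\]
On the right, only the factor $d_{s+1}$ depends on $\varepsilon_s$. Hence $E[G(t,s)\varepsilon_s]=b\,EG(t,s+1)$, and $EX_n^+=b\sum_{k=0}^{n-2}EG(k,0)$. The orders are i.i.d., so \eqref{fact} and \eqref{gen} give $\sum_kEG(k,0)z^k=1/E(1-z)^{d_0}$. The function $E\,x^{-d_0}$ is regularly varying with index $-a$, and Karamata's Tauberian theorem gives the result.
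\end{proof}

\section{Conclusion}
We have determined the impulse response, the stationarity region, the autocovariance asymptotics and the partial sum limits of $(1-B)^{d_t}X_t=\varepsilon_t$ for periodic orders and for a wide class of random orders. All of them are governed by the smallest order. In the periodic model, the larger orders affect the short-run dynamics and the constant $L(\infty)$, so their estimates should not be read as the memories of their seasons. A model in which seasons have different memories needs another specification, such as the moving average $(1-B)^{-d_t}\varepsilon_t$. Two questions remain open: the limit law below the mixing threshold, and the existence of stationary solutions when the order depends on past observations.

\end{document}
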